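\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\im}{\mathrm{i}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eq}{\mathrm{eq}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Droop Laws in Resistive Networks of Quasi-Harmonic Van der Pol Oscillators: Validity for All Time and a Sharp Synchronization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverters programmed as Van der Pol oscillators are known to obey droop laws up to an error of order $\varepsilon=\sqrt{L/C}$, on a bounded time interval and when started in steady state. We study connected networks with resistive lines and loads, loaded lightly enough for oscillations to start. The oscillators share a nominal frequency and may otherwise differ. There are two main results. First, for small $\varepsilon$ and after one common frequency correction, the oscillators follow the embedded nonlinear droop laws to order $\varepsilon$ for all time, uniformly on compact subsets of the basin of the synchronous operating point. Second, this basin has full measure if the network is radial or if a normalized algebraic connectivity is at least $2/5$. Long rings show that $2/5$ is optimal. For identical unloaded oscillators, this is two fifths of the coupling required by the known spectral criterion. Under either hypothesis and for small fixed $\varepsilon$, the non-averaged oscillators synchronize from all states in a given bounded region except a set of measure at most $e^{-c/\varepsilon}$. For almost every conductance matrix meeting the hypotheses, the exceptional set has measure zero.
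\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} inverters of an islanded microgrid must establish a common AC waveform without a reference from the bulk grid. \emph{Droop control} does so by adjusting amplitude and frequency in response to cycle-averaged power~\cite{Chandorkar}. \emph{Virtual oscillator control} (VOC) instead lets each inverter simulate a nonlinear oscillator driven by its output current~\cite{Johnson14}. The first strategy is formulated for phasors and the second for instantaneous waveforms. It is therefore of interest to know for how long, and from which initial states, the two agree.

Sinha, D\"orfler, Johnson, and Dhople~\cite{Sinha} showed by averaging that droop laws are embedded in Van der Pol VOC. Their correspondence theorem gives an $\bigO(\varepsilon)$ error on a bounded time interval for systems that start in steady state. Their convergence theorem shows that the averaged dynamics approach the set of equilibria, for weak coupling and sufficiently large initial amplitudes. It does not determine which equilibrium is reached. The averaged model has since become a basis for controller design~\cite{Johnson16}.

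This paper makes two contributions, for resistive networks and small $\varepsilon$. First, we extend the correspondence to an unbounded horizon and to the entire basin of the synchronous operating point (Theorem~\ref{thm:main}). Transients are described by the nonlinear form of the droop laws, and phases are measured in a frame whose frequency is corrected by $\bigO(\varepsilon^2)$. The correction cannot be omitted.

The second and principal contribution determines how much connectivity makes this correspondence almost global. The basin has full measure if a normalized algebraic connectivity $\Lambda$ is at least $2/5$, and also if the network is radial (Theorem~\ref{thm:global}). No smaller constant suffices (Theorem~\ref{thm:ring}). We then pass to the original oscillators at fixed small $\varepsilon$. Their exceptional set is exponentially small in bounded regions, and it is null for almost every conductance matrix (Theorem~\ref{thm:fixed}).

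Among earlier synchronization results, dissipativity and small-gain arguments~\cite{Stan,Dhople,Torres} treat identical oscillators with sufficiently strong coupling. Unlike ours, they do not need small $\varepsilon$. Averaging gives approximate synchronization when the initial phases lie in a half circle~\cite{Tuna}. Dispatchable VOC, a different controller, is almost globally stable when its amplitude gain is small relative to the algebraic connectivity~\cite{Colombino}.

The closest results concern identical Stuart--Landau oscillators, to which our averaged model reduces for identical unloaded inverters. Chen and Hsiao~\cite{Chen} prove synchronization for weak coupling and phases confined to an arc. Pouradier Duteil, Poyato, and Reynolds~\cite[Theorem~3(i)]{PPR} prove that all state differences vanish when $\Lambda>1$, and also cover balanced directed graphs. This is the best criterion in terms of algebraic connectivity that we know. For $\Lambda<1$ nonsynchronous equilibria can exist, so an argument that contracts all state differences cannot go further. We show that these equilibria are unstable down to $\Lambda=2/5$.

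Several ingredients of the proofs are known. Long-time averaging near an attractor is classical~\cite{SVM}. Dividing by the positive ground state is a device of Lassoued and Mironescu~\cite{LM}. Summing a Hessian over conformal vector fields comes from the theory of harmonic maps~\cite{Leung}, and has been used for consensus on spheres~\cite{Markdahl}. Rotating one side of a cut is a standard argument for phase oscillators; see~\cite{Wu}. Avoidance of strict saddles by gradient dynamics is also standard; see~\cite{PP}. The ring calculation is a discrete version of the Eckhaus analysis of Tuckerman and Barkley~\cite{TB}. The new point is that the threshold of long rings is valid for every network.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:corr} proves the correspondence, and Section~\ref{sec:stab} the almost-global results. Section~\ref{sec:design} gives a design rule and treats current-source loads. Section~\ref{sec:concl} concludes.

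\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Electrical Network}
The network is connected, its lines are resistive, and its loads are nonnegative shunt conductances. Inverters occupy the nodes $\mathcal N=\{1,\dots,N\}$, $N\ge2$, and the other nodes form the set $\mathcal I$. The block $Y_{\mathcal{II}}$ of the conductance matrix is positive definite. The inverter currents and voltages satisfy $i=Yv$, where
\[
Y=Y_{\mathcal{NN}}-Y_{\mathcal{NI}}Y_{\mathcal{II}}^{-1}Y_{\mathcal{IN}}
\]
is the Kron-reduced conductance matrix. It is symmetric and irreducible, and $g_{j\ell}:=-[Y]_{j\ell}\ge0$ for $j\ne\ell$~\cite{Kron}. The network is \emph{radial} if its lines form a tree before reduction. Inverters connected in parallel to one load bus are an example.

\subsection{Mathematical Notation and Tools}
We write $\im=\sqrt{-1}$, $(\cdot)^*$ for conjugation, and $(\cdot)^{\mathrm H}$ for conjugate transposition. Products and powers of vectors are taken entrywise. Given the current gains $\kappa_j>0$, we regard $\mathbb C^N$ as a real Euclidean space with $\langle z,w\rangle=\re\sum_jz_j^*w_j/\kappa_j$ and norm $\|\cdot\|$. Gradients and Hessians refer to this inner product, and measure means Lebesgue measure. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

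We use two results of {\L}ojasiewicz~\cite{Loj} on a real analytic function $H$. Near each point $z_0$ there are $c>0$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:loj}
\|\nabla H(z)\|\ge c\,|H(z)-H(z_0)|^{\vartheta}.
\end{equation}
Also, every bounded solution of $z'=-\nabla H(z)$ converges to a single critical point. The following standard cone estimate is proved in Appendix~\ref{app:cone}.

\begin{lem}[\bf Escape from a saddle]\label{lem:cone}
Let $A$ be self-adjoint with largest eigenvalue $\lambda>0$. There is $\delta_0>0$ with the following property. Consider $x'=Ax+q(s,x)$ on a ball $U$, with $q$ continuous and $\delta_0$-Lipschitz in $x$. The states at time $s_0$ whose solutions remain in $U$ throughout $[s_0,s_0+T]$ have measure at most $ce^{-\lambda T/2}$, where $c$ depends only on $A$ and $U$.
\end{lem}

\section{Correspondence between Droop Control and VOC for All Time}\label{sec:corr}

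\subsection{The Oscillator Network}
The $j$th controller is
\[
L\frac{di_{L,j}}{dt}=v_j,\qquad
C\frac{dv_j}{dt}=-i_{L,j}+f_j(v),\qquad
f_j(v):=\alpha_jv_j-k_jv_j^3-\kappa_j(Yv)_j,
\]
with $\alpha_j,k_j,\kappa_j>0$. These parameters, $Y$, and $\omega=1/\sqrt{LC}$ are fixed, and $\varepsilon=\sqrt{L/C}$ is small. Constants may depend on the fixed data but not on $\varepsilon$. A dot denotes differentiation in $\tau=\omega t$, and a prime denotes differentiation in the slow time $s=\varepsilon\tau/2=t/(2C)$. With $\zeta_j:=v_j+\im\varepsilon i_{L,j}$, the closed loop is
\begin{equation}\label{eq:voc}
\dot\zeta=\im\zeta+\varepsilon f(\re\zeta).
\end{equation}

\subsection{The Droop Laws and Their Operating Point}
The average of~\eqref{eq:voc} in the rotating frame is the gradient system
\begin{equation}\label{eq:avg}
z'=-\nabla H(z),\qquad
H(z):=\frac12z^{\mathrm H}Yz+\sum_{j=1}^N\frac1{\kappa_j}\Big(\frac{3k_j}{16}|z_j|^4-\frac{\alpha_j}2|z_j|^2\Big);
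\end{equation}
see Appendix~\ref{app:avg}. In components, $z_j'=(\alpha_j-\frac34k_j|z_j|^2)z_j-\kappa_j(Yz)_j$. Put $z_j=\overline r_je^{\im\overline\theta_j}$, and let $\overline P_j+\im\overline Q_j=\frac12z_j(Yz)_j^*$ be the average complex power. Wherever $z_j\neq0$, \eqref{eq:avg} takes the form found in~\cite{Sinha}:
\begin{equation}\label{eq:droop}
\frac{d\overline r_j}{dt}=\frac{\kappa_j}{C\overline r_j}\big(\Pi_j(\overline r_j)-\overline P_j\big),\qquad
\frac{d\overline\theta_j}{dt}=\frac{\kappa_j}{C\overline r_j^2}\overline Q_j,\qquad
\Pi_j(r):=\frac{4\alpha_jr^2-3k_jr^4}{8\kappa_j}.
\end{equation}
We call these the \emph{nonlinear droop laws}. We impose the start-up condition
\begin{itemize}
\item[(A1)] $Y-\diag\{\alpha_j/\kappa_j\}$ has a negative eigenvalue.
\end{itemize}
It holds if the total load $\sum_{j,\ell}[Y]_{j\ell}$ is less than $\sum_j\alpha_j/\kappa_j$. If it fails, then $\langle z,\nabla H(z)\rangle>0$ for $z\ne0$, and all averaged voltages decay to zero.

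Under (A1), the coercive function $H$ has a negative minimum. Replacing each $z_j$ by $|z_j|$ does not increase $H$, so there is a nonzero minimizer $r_\eq\ge0$. If $r_{j,\eq}=0$, the equilibrium equation $(Yr_\eq)_j=0$ forces all neighboring entries to vanish. Irreducibility therefore gives $r_\eq>0$. Define
\[
\mu_j:=\frac{3k_jr_{j,\eq}^4}{4\kappa_j\mu_0},\qquad
a_{j\ell}:=\frac{g_{j\ell}\,r_{j,\eq}\,r_{\ell,\eq}}{\mu_0},
\]
with $\mu_0>0$ chosen so that $\sum_{j=1}^N\mu_j=1$, and put
\[
\E[w]:=\sum_{j=1}^N\mu_jw_j,\qquad
\mathcal E(w,\eta):=\re\sum_{j<\ell}a_{j\ell}(w_j-w_\ell)^*(\eta_j-\eta_\ell).
\]

\begin{lem}[\bf Synchronous operating point]\label{lem:ground}
Assume (A1). In the variables $w_j=z_j/r_{j,\eq}$,
\begin{equation}\label{eq:GL}
\frac{H(z)-H(r_\eq)}{\mu_0}=\frac12\mathcal E(w,w)+\frac14\E\big[(1-|w|^2)^2\big].
\end{equation}
The vector $r_\eq$ is the only positive equilibrium, and the minimizers of $H$ form the circle $\mathcal S:=\{e^{\im\phi}r_\eq:\phi\in\mathbb R\}$. The Hessian at $r_\eq$ is positive semidefinite with kernel $\mathbb R\,\im r_\eq$.
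\end{lem}

\begin{IEEEproof}
For any positive equilibrium $r$ and $z=rw$, expansion gives
\[
z^{\mathrm H}Yz=\sum_jr_j(Yr)_j|w_j|^2+\sum_{j<\ell}g_{j\ell}r_jr_\ell|w_j-w_\ell|^2 .
\]
Substituting $\kappa_j(Yr)_j=\alpha_jr_j-\frac34k_jr_j^3$ yields~\eqref{eq:GL} with $r$ in place of $r_\eq$. The right side vanishes exactly for constant $w$ of modulus one. This identifies the minimizers and shows that $r=r_\eq$. The Hessian form at $w=1$ is $\mathcal E(\eta,\eta)+2\E[(\re\eta)^2]$, which vanishes only on imaginary constants.
\end{IEEEproof}

The \emph{normalized algebraic connectivity} is
\begin{equation}\label{eq:Lambda}
\Lambda:=\min_{w\ \mathrm{nonconstant}}\frac{\mathcal E(w,w)}{\E\big[|w-\E[w]|^2\big]}.
\end{equation}
For identical unloaded inverters, $\Lambda=\kappa\lambda_2(Y)/\alpha$, where $\lambda_2$ is the second smallest eigenvalue.

The linear droop controller associated with VOC in~\cite{Sinha} is
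\begin{equation}\label{eq:linear}
\frac{d\overline\theta_j}{dt}=n_j\overline Q_j,\qquad
\overline r_j-r_{j,\eq}=m_j\big(\Pi_j(r_{j,\eq})-\overline P_j\big).
\end{equation}
Here $n_j=\kappa_j/(Cr_{j,\eq}^2)$, and $-1/m_j$ is the slope of $\Pi_j$ at $r_{j,\eq}$, when that slope is nonzero. Every point of $\mathcal S$ is a steady state of~\eqref{eq:linear}.

\subsection{Droop Laws on an Unbounded Horizon}
Let $\mathcal B$ be the set of initial states from which~\eqref{eq:avg} converges to $\mathcal S$.

\begin{thm}[\bf Almost-global correspondence for all time]\label{thm:main}
Assume (A1). Then $\mathcal B$ is open, and the following hold.
\begin{enumerate}
\item[(i)] For all sufficiently small $\varepsilon$, the network~\eqref{eq:voc} has an orbitally exponentially stable periodic orbit $\Gamma_\varepsilon$ within $\bigO(\varepsilon)$ of $\mathcal S$. Its frequency is $\omega_\varepsilon=\omega(1+\bigO(\varepsilon^2))$.
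\item[(ii)] For each compact $\mathcal K\subset\mathcal B$ and $c_0>0$ there are $c,\varepsilon^*>0$ with the following property. Let $0<\varepsilon<\varepsilon^*$, and let $\zeta$ and $z$ solve~\eqref{eq:voc} and~\eqref{eq:avg} with $z(0)\in\mathcal K$ and $\|\zeta(0)-z(0)\|\le c_0\varepsilon$. Then $\zeta$ converges to $\Gamma_\varepsilon$ and, with both solutions written in the time $t$,
\begin{equation}\label{eq:track}
\|\zeta(t)-e^{\im\omega_\varepsilon t}z(t)\|\le c\,\varepsilon\qquad\text{for all }t\ge0 .
\end{equation}
\item[(iii)] The complement of $\mathcal B$ has measure zero if, in addition,
\begin{itemize}
\item[(A2)] $\Lambda\ge2/5$, or the network is radial.
\end{itemize}
The constant $2/5$ cannot be replaced by a smaller one.
\end{enumerate}
\end{thm}

For $\mathcal K=\mathcal S$, the solution $z$ is a steady state of the linear controller~\eqref{eq:linear}. In that case~\eqref{eq:track} gives the $\bigO(\varepsilon)$ amplitude and phase errors of~\cite[Theorem~1]{Sinha}, now for all time in the corrected frame. For other $\mathcal K$, it also covers the transient toward this steady state, including passages of an amplitude through zero.

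It is remarked in~\cite{Sinha} that exponential stability of the averaged system would give an unbounded horizon. With resistive loads the common phase is neutral, and~\eqref{eq:track} is in general false with $\omega$ in place of $\omega_\varepsilon$. For identical unloaded inverters, $\Gamma_\varepsilon$ is the classical Van der Pol cycle, with $\omega_\varepsilon/\omega=1-\alpha^2\varepsilon^2/16+o(\varepsilon^2)$~\cite[Section~7.6]{Strogatz}. The phase error in the nominal frame then grows without bound.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Part (iii) follows from Theorems~\ref{thm:global} and~\ref{thm:ring} below. We prove the rest in four steps.

\underline{\em 1) Averaging:}
By Appendix~\ref{app:avg}, on any fixed ball there is a change of variables $e^{-\im\tau}\zeta=x+\bigO(\varepsilon)$ that turns~\eqref{eq:voc} into
\begin{equation}\label{eq:pert}
x'=-\nabla H(x)+\varepsilon R(\tau,x,\varepsilon).
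\end{equation}
The remainder is $2\pi$-periodic in $\tau$ and uniformly bounded together with its $x$-derivatives. Moreover, $u:=e^{\im\tau}x$ solves an autonomous equation, and $\zeta=u+\bigO(\varepsilon)$ is a time-independent function of $u$.

\underline{\em 2) Coordinates near a circle of equilibria:}
Let $z_0\ne0$ be any equilibrium of~\eqref{eq:avg}. Near its circle of rotations, write
\[
z=e^{\im\overline\phi}(z_0+\overline\xi),\qquad u=e^{\im\phi}(z_0+\xi),\qquad \xi,\overline\xi\perp\im z_0 .
\]
By rotational invariance, \eqref{eq:avg} becomes $\overline\xi{}'=G(\overline\xi)$, $\overline\phi{}'=F(\overline\xi)$, with $F$ and $G$ smooth and vanishing at $0$. The Hessian annihilates $\im z_0$, so $DG(0)$ is the restriction of $-\nabla^2H(z_0)$ to $(\im z_0)^\perp$. The exact dynamics are
\begin{equation}\label{eq:local}
\xi'=G(\xi)+\varepsilon G_1(\xi,\phi),\qquad
\phi'=\nu(\xi,\phi):=\frac2\varepsilon+F(\xi)+\varepsilon F_1(\xi,\phi).
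\end{equation}
The variable $\sigma:=\varepsilon\phi/2$ satisfies $\sigma'=1+\bigO(\varepsilon)$. Using it as time gives
\begin{equation}\label{eq:sigma}
\frac{d\xi}{d\sigma}=G(\xi)+\varepsilon G_2(\xi,\phi).
\end{equation}
The functions $F_1,G_1,G_2$ depend on $\varepsilon$, are $2\pi$-periodic in $\phi$, and are uniformly bounded together with their $\xi$-derivatives.

\underline{\em 3) Correspondence of amplitudes and phase differences:}
Take $z_0=r_\eq$. The only property used is that $DG(0)$ is negative definite, which follows from Lemma~\ref{lem:ground}. Choose $\gamma,\delta>0$ such that
\begin{equation}\label{eq:contract}
\langle\Delta,DG(\xi)\Delta\rangle\le-2\gamma\|\Delta\|^2\qquad\text{for }\|\xi\|\le2\delta .
\end{equation}
The tube $\mathcal U:=\{\|\xi\|<\delta\}$ and all thinner tubes are forward invariant for~\eqref{eq:avg} and lie in $\mathcal B$. Hence $\mathcal B$ is open.

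For small $\varepsilon$, equation~\eqref{eq:sigma} contracts at rate $\gamma$ on $\|\xi\|\le2\delta$, and its right side is $\bigO(\varepsilon)$ at $\xi=0$. For some $c_1$, every ball about $0$ with radius in $[c_1\varepsilon,2\delta]$ is thus forward invariant. The period map is a contraction. Its fixed point gives a $2\pi$-periodic solution $\xi_\varepsilon(\phi)=\bigO(\varepsilon)$. This is the orbit $\Gamma_\varepsilon$, and it exponentially attracts every solution for which $u$ enters $\mathcal U$.

By compactness, there is a slow time $s_1$ at which all averaged solutions from $\mathcal K$ satisfy $\|\overline\xi\|<\delta/2$. Gronwall's inequality gives $x-z=\bigO(\varepsilon)$ on $[0,s_1]$. In particular, $u(s_1)\in\mathcal U$ and
\begin{equation}\label{eq:entry}
\xi-\overline\xi=\bigO(\varepsilon),\qquad \phi-2s_1/\varepsilon-\overline\phi=\bigO(\varepsilon)\qquad\text{at }s=s_1 .
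\end{equation}
For $s\ge s_1$, put $\eta:=\xi-\xi_\varepsilon(\phi)$, so that $\|\eta\|\le2\delta$. Since $G(0)=0$ and $\xi_\varepsilon=\bigO(\varepsilon)$, we have $G(\xi_\varepsilon+\eta)-G(\xi_\varepsilon)=G(\eta)+\bigO(\varepsilon\|\eta\|)$. The same holds for $F$. Subtracting two copies of~\eqref{eq:sigma} and returning to the time $s$ gives
\[
\eta'=G(\eta)+\bigO(\varepsilon\|\eta\|).
\]
By~\eqref{eq:contract}, $\eta=\bigO(e^{-\gamma s})$. The upper right derivative of $\|\eta-\overline\xi\|$ is then at most $-2\gamma\|\eta-\overline\xi\|+\bigO(\varepsilon e^{-\gamma s})$. With~\eqref{eq:entry}, this yields
\begin{equation}\label{eq:decay}
\eta-\overline\xi=\bigO(\varepsilon e^{-\gamma s}),\qquad \xi-\overline\xi=\bigO(\varepsilon)\qquad\text{for }s\ge s_1 .
\end{equation}

\underline{\em 4) Correspondence of the common phase:}
On $\Gamma_\varepsilon$, the phase velocity is $\nu_\varepsilon(\phi):=\nu(\xi_\varepsilon(\phi),\phi)=\frac2\varepsilon(1+\bigO(\varepsilon^2))$. Define
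\[
\Omega:=2\pi\Big(\int_0^{2\pi}\frac{d\varphi}{\nu_\varepsilon(\varphi)}\Big)^{-1},\qquad
\psi(\phi):=\Omega\int_0^\phi\frac{d\varphi}{\nu_\varepsilon(\varphi)}.
\]
Then $\Omega=\frac2\varepsilon(1+\bigO(\varepsilon^2))$ is the frequency of $\Gamma_\varepsilon$ in slow time, so $\Omega s=\omega_\varepsilon t$. This completes (i) and proves~\eqref{eq:track} on $[0,s_1]$. The function $\psi(\phi)-\phi$ is periodic and $\bigO(\varepsilon^2)$. Along the solution,
\[
\frac{d}{ds}\psi(\phi)=\Omega\,\frac{\nu(\xi,\phi)}{\nu_\varepsilon(\phi)}=\Omega+F(\eta)+\bigO(\varepsilon\|\eta\|).
\]
By~\eqref{eq:decay}, the derivative of $\psi(\phi)-\Omega s-\overline\phi$ is $\bigO(\varepsilon e^{-\gamma s})$. Integrating from $s_1$ and using~\eqref{eq:entry}, we obtain $\phi=\Omega s+\overline\phi+\bigO(\varepsilon)$ for all $s\ge s_1$. Together with~\eqref{eq:decay}, this proves~\eqref{eq:track}.
\end{IEEEproof}

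\section{Almost-Global Stability of VOC}\label{sec:stab}
We first treat the averaged dynamics, then show that the threshold is optimal, and finally return to the original oscillators. Amplitudes and phases remain coupled throughout.

\subsection{Averaged Dynamics}

\begin{thm}[\bf Almost-global synchronization]\label{thm:global}
Every solution of~\eqref{eq:avg} converges to an equilibrium. Under (A1) and (A2), every equilibrium outside $\mathcal S$ is a strict saddle, and almost every solution converges to a point of $\mathcal S$.
\end{thm}

For identical unloaded inverters, $\Lambda\ge2/5$ reads $\alpha\le\frac52\kappa\lambda_2(Y)$, compared with $\alpha<\kappa\lambda_2(Y)$ in~\cite{PPR}. The proof derives two inequalities for the first two moments of $1-|w|^2$. One comes from the equilibrium equations and the other from the Hessian. They are incompatible when $\Lambda\ge2/5$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:global}]
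The polynomial $H$ is coercive and nonincreasing along solutions, so every solution converges by {\L}ojasiewicz's theorem.

Consider an equilibrium in the variables $w$, and put $\rho:=|w|^2$ and $h:=1-\rho$. By~\eqref{eq:GL}, the equilibrium equations and the Hessian form are
\begin{align}
\mathcal E(w,\eta)&=\E\big[h\re(w^*\eta)\big]\qquad\text{for all }\eta\in\mathbb C^N,\label{eq:EL}\\
\mathcal H(\eta)&=\mathcal E(\eta,\eta)-\E\big[h|\eta|^2\big]+2\E\big[(\re w^*\eta)^2\big].\label{eq:hess}
\end{align}
A constant equilibrium either lies in $\mathcal S$ or is $w=0$, where $\mathcal H(1)=-1$. Suppose now that $w$ is nonconstant and $\mathcal H\ge0$. Steps 1--3 show that $\Lambda<2/5$, and Step 4 shows that the network is not radial.

\underline{\em 1) The equilibrium equations:}
Put $M_1:=\E[h]$, $M_2:=\E[h^2]$, $m:=\E[w]$, and $V:=\E[|w-m|^2]$. Taking $\eta=w$ in~\eqref{eq:EL} gives
\begin{equation}\label{eq:gap}
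0<\Lambda V\le\mathcal E(w,w)=M_1-M_2 .
\end{equation}
Since $M_2\ge M_1^2$, it follows that $0<M_1<1$ and $M_2>0$. Constant $\eta$ give $\E[hw]=0$, so $M_1m=-\E[(h-M_1)(w-m)]$. The Cauchy--Schwarz inequality yields $M_1^2|m|^2\le(M_2-M_1^2)V$. As $|m|^2+V=1-M_1$, this is
\[
M_1^2(1-M_1)\le M_2V .
\]
Multiply by $\Lambda$ and use~\eqref{eq:gap}. With $p:=M_2/M_1>0$, we obtain
\begin{equation}\label{eq:first}
\Lambda(1-M_1)\le p(1-p).
\end{equation}

\underline{\em 2) The Hessian:}
For real $\beta$, consider the directions
\[
\eta^{(1)}:=1-\beta w^2,\qquad \eta^{(2)}:=\im(1+\beta w^2).
\]
They satisfy $|\eta^{(1)}|^2+|\eta^{(2)}|^2=2(1+\beta^2\rho^2)$ and
\[
\re(w^*\eta^{(1)})=(1-\beta\rho)\re w,\qquad \re(w^*\eta^{(2)})=(1-\beta\rho)\operatorname{Im}w .
\]
Averaging~\eqref{eq:hess} over the two directions therefore gives
\begin{equation}\label{eq:trace}
0\le\beta^2\mathcal E(w^2,w^2)-\E\big[h(1+\beta^2\rho^2)\big]+\E\big[\rho(1-\beta\rho)^2\big].
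\end{equation}
For complex numbers $a,b$ we have
\begin{align*}
|a^2-b^2|^2&=2(|a|^2+|b|^2)|a-b|^2-|a-b|^4,\\
4\re\big[(a-b)^*(|a|^2a-|b|^2b)\big]&=2(|a|^2+|b|^2)|a-b|^2+2(|a|^2-|b|^2)^2 .
\end{align*}
The first expression is strictly smaller than the second unless $a=b$. Since $w$ differs across at least one edge, summation over the edges and~\eqref{eq:EL} with $\eta=\rho w$ give
\[
\mathcal E(w^2,w^2)<4\,\mathcal E(w,\rho w)=4\,\E[h\rho^2].
\]
Insert this in~\eqref{eq:trace} and choose $\beta=5/9$. Then $\E[\Phi(\rho)]>0$, where
\begin{align*}
\Phi(\rho)&:=(1-\rho)(3\beta^2\rho^2-1)+\rho(1-\beta\rho)^2
=-1+2\rho-\tfrac5{27}\rho^2-\tfrac{50}{81}\rho^3\\
&\phantom{:}=\tfrac{25}{27}\big(\tfrac25-h\big)\big(\tfrac45+h\big)-\tfrac{50}{81}\rho\big(\rho-\tfrac35\big)^2 .
\end{align*}
Because $\rho\ge0$, it follows that $\E[(\frac25-h)(\frac45+h)]>0$. Equivalently,
\begin{equation}\label{eq:second}
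M_1\big(p+\tfrac25\big)<\tfrac8{25}.
\end{equation}

\underline{\em 3) Comparison of the two inequalities:}
We have
\[
\tfrac25\big(p+\tfrac2{25}\big)-p(1-p)\big(p+\tfrac25\big)=\big(p-\tfrac25\big)^2\big(p+\tfrac15\big)\ge0 .
\]
Using~\eqref{eq:first}, this identity, and~\eqref{eq:second} in turn,
\[
\Lambda(1-M_1)\le p(1-p)\le\frac25\Big(1-\frac{8/25}{p+2/5}\Big)<\frac25(1-M_1).
\]
Hence $\Lambda<2/5$.

\underline{\em 4) Radial networks:}
Suppose the lines form a tree. Let $\widetilde H$ be the potential in~\eqref{eq:avg} with the unreduced conductance matrix, as a function of all node voltages. Then $\widetilde H=H(z)+\frac12e^{\mathrm H}Y_{\mathcal{II}}e$, where $e=z_{\mathcal I}+Y_{\mathcal{II}}^{-1}Y_{\mathcal{IN}}z$. Setting $e=0$ extends our equilibrium to a nonzero critical point of $\widetilde H$ with positive semidefinite Hessian.

Take a line $(j,\ell)$ of conductance $g>0$ with $z_\ell\ne0$. Rotate all voltages on the $\ell$-side of this line by an angle $\varphi$. The only term of $\widetilde H$ that changes is $-g\re(z_j^*z_\ell e^{\im\varphi})$. The first- and second-order conditions show that $z_j^*z_\ell$ is real and nonnegative.

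If $z_j=0$, the Hessian form vanishes on the tangent vector of this rotation, which must then lie in the kernel of the Hessian. This is impossible: the rotation changes the $j$th entry of the gradient at a rate that is a nonzero multiple of $\im gz_\ell$. Thus $z_j$ is a positive multiple of $z_\ell$. By connectivity, all voltages are nonzero and share one phase. Lemma~\ref{lem:ground} gives $z\in\mathcal S$, contradicting that $w$ is nonconstant.

\underline{\em 5) Measure of the exceptional set:}
We have shown that under (A2) all equilibria outside $\mathcal S$ are strict saddles. Cover them by countably many open balls in which Lemma~\ref{lem:cone} applies. A solution converging to a saddle stays in one of these balls from some integer time on. By the lemma with $T\to\infty$, its state at that time lies in a null set. The flow maps are diffeomorphisms onto their images, so the corresponding initial states form a countable union of null sets.
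\end{IEEEproof}

\subsection{Optimality of the Threshold}

\begin{thm}[\bf Stable twisted states below $2/5$]\label{thm:ring}
Consider $N\ge5$ identical unloaded inverters on a ring of equal conductances, and put $\theta=2\pi/N$. Suppose that
\begin{equation}\label{eq:ring}
\Lambda<\frac{2\cos\theta}{1+4\cos\theta}.
\end{equation}
Then~\eqref{eq:avg} has an attracting circle of equilibria other than $\mathcal S$. For all sufficiently small $\varepsilon$, \eqref{eq:voc} has an attracting periodic orbit other than $\Gamma_\varepsilon$.
\end{thm}

The bound in~\eqref{eq:ring} tends to $2/5$ as $N\to\infty$, and $\Lambda$ is proportional to the line conductance. Every value $\Lambda\in(0,2/5)$ is therefore attained by a network that fails to synchronize from an open set of initial states.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ring}]
The Fourier modes $e_q:=(e^{\im q\theta j})_j$, with $q$ taken modulo $N$, diagonalize $\mathcal E$. The corresponding values are $\lambda(q)=\Lambda(1-\cos q\theta)/(1-\cos\theta)$. With $\rho=1-\Lambda>0$, the vector $w=\sqrt\rho\,e_1$ solves~\eqref{eq:EL}. For $\eta=\sum_qb_qe_{q+1}$, \eqref{eq:hess} becomes
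\[
\mathcal H(\eta)=\sum_q\Big[\big(\lambda(q+1)-\Lambda\big)|b_q|^2+\frac\rho2|b_q+b_{-q}^*|^2\Big].
\]
This splits into blocks $\{q,-q\}$. The coefficient $\lambda(q+1)-\Lambda$ is positive unless $q\in\{0,-1,-2\}$, so only three blocks need attention.

The block $\{0\}$ equals $2\rho(\re b_0)^2$ and vanishes only along the common rotation. The block $\{2,-2\}$ equals $(\lambda(3)-\Lambda)|b_2|^2+\rho|b_2+b_{-2}^*|^2$, which is positive definite for $N\ge5$. In the variables $(b_1,b_{-1}^*)$, the block $\{1,-1\}$ has the matrix
\[
\begin{bmatrix}(1+2\cos\theta)\Lambda+\rho&\rho\\ \rho&\rho-\Lambda\end{bmatrix}.
\]
Its first entry is positive, and its determinant $\Lambda\big(2\cos\theta-(1+4\cos\theta)\Lambda\big)$ is positive by~\eqref{eq:ring}. Thus $DG(0)$ is negative definite at this equilibrium. Step 3 in the proof of Theorem~\ref{thm:main} gives both conclusions.
\end{IEEEproof}

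\subsection{Original Dynamics at Fixed $\varepsilon$}
In Theorem~\ref{thm:main}, $\varepsilon^*$ depends on $\mathcal K$. We now fix $\varepsilon$ and estimate the set $\mathcal X_\varepsilon$ of initial states from which~\eqref{eq:voc} does not converge to $\Gamma_\varepsilon$.

\begin{thm}[\bf Synchronization without averaging]\label{thm:fixed}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For every ball in $\mathbb C^N$ there is $c>0$ such that, for all sufficiently small $\varepsilon$, the part of $\mathcal X_\varepsilon$ in that ball has measure at most $e^{-c/\varepsilon}$.
\item[(ii)] If the nonzero equilibria of~\eqref{eq:avg} form finitely many circles, then $\mathcal X_\varepsilon$ has measure zero in $\mathbb C^N$ for all sufficiently small $\varepsilon$.
\end{enumerate}
For given $\alpha_j,k_j,\kappa_j$, the finiteness hypothesis in (ii) holds for all $Y$ outside a null subset of the symmetric matrices.
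\end{thm}

That null set may contain all matrices of a particular sparse topology. Saddles can then form continua along which the remainder in~\eqref{eq:pert} causes a drift. Part (i) covers this case.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:fixed}]
By Appendix~\ref{app:avg}, the solutions $x$ relevant to (i) stay in a closed ball $\mathcal D$ independent of $\varepsilon$. We enlarge $\mathcal D$ so that it contains all equilibria and, eventually, every solution. Let $b\ge1$ bound $\|R\|$ and the modulus of the divergence of~\eqref{eq:pert} on $\mathcal D$. By~\eqref{eq:loj} and compactness, the set $\mathcal V$ of critical values of $H$ is finite, and for some $c_2>0$ and $\vartheta\in(0,1)$,
\begin{equation}\label{eq:chi}
\|\nabla H\|\ge\chi(H):=c_2\dist(H,\mathcal V)^\vartheta\qquad\text{on }\mathcal D .
\end{equation}

\underline{\em 1) Length of trajectories:}
The function $\Psi(y):=\int_0^y(\chi+\varepsilon)^{-1}$ is bounded on $H(\mathcal D)$ uniformly in $\varepsilon$, because $\vartheta<1$. Along~\eqref{eq:pert} we have $\frac d{ds}H\le-\frac12\|\nabla H\|^2+\frac12\varepsilon^2b^2$. Therefore
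\[
2\frac d{ds}\Psi(H)\le-\frac{\|\nabla H\|^2}{\|\nabla H\|+\varepsilon}+\varepsilon b^2\le-\|\nabla H\|+\varepsilon(1+b^2).
\]
Integration shows that the path of $x$ over $[0,1/\varepsilon]$ has length at most a constant $\ell_0$.

\underline{\em 2) Proof of (i):}
Each point of $\mathcal D$ is the center of an open ball, independent of $\varepsilon$, of one of two types.
\begin{itemize}
\item[(a)] The ball lies in the rotation-invariant tube $\mathcal U$, so every solution entering it converges to $\Gamma_\varepsilon$.
\item[(b)] At any starting time, the states that remain in the ball for a time $T$ have measure at most $c_3e^{-aT}$, with $a>0$.
\end{itemize}
Points of $\mathcal S$ have balls of type (a). The other equilibria have balls of type (b), by Theorem~\ref{thm:global} and Lemma~\ref{lem:cone}. So do nonequilibrium points, since solutions leave a small ball around such a point in bounded time. Choose a finite subcover, with common constants $a,c_3$ and Lebesgue number $\delta_1$.

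Fix an integer $n>\ell_0/\delta_1$ and a number $B$ with $a(B-1)\ge b+1$. Put $T_m:=B^{m-n}/\varepsilon$ for $0\le m\le n$. On at least one of the $n$ intervals $[T_m,T_{m+1}]$, the path has length less than $\delta_1$ and so stays in one ball. For an initial state in $\mathcal X_\varepsilon$, this ball is of type (b).

By Liouville's formula, the flow up to time $T_m$ multiplies volumes by at least $e^{-bT_m}$. The initial states associated with a given ball and a given $m$ thus have measure at most
\[
e^{bT_m}\,c_3e^{-a(B-1)T_m}\le c_3e^{-T_0}=c_3e^{-B^{-n}/\varepsilon}.
\]
The number of choices is independent of $\varepsilon$, and the change from $x$ to $\zeta$ has Jacobian $1+\bigO(\varepsilon)$. This proves (i).

\underline{\em 3) Proof of (ii):}
Choose $\delta_2$ so that the $2\delta_2$-neighborhoods of the origin and of the circles are disjoint, and that of $\mathcal S$ lies in $\mathcal U$. Decrease $\delta_2$ so that, for small $\varepsilon$, Lemma~\ref{lem:cone} applies to~\eqref{eq:pert} near the origin and to~\eqref{eq:sigma} near each saddle circle. The states that remain forever in one of the saddle neighborhoods then form a null set; near a circle, apply the lemma for each $\phi$ and use Fubini's theorem. As in the proof of Theorem~\ref{thm:global}, the states that eventually do so also form a null set. It remains to show that every solution eventually stays in one of the neighborhoods.

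Where $\|\nabla H\|\ge2\varepsilon b$, we have $\frac d{ds}H\le-2\varepsilon^2b^2$. Elsewhere, \eqref{eq:chi} gives $\dist(H,\mathcal V)\le d_\varepsilon:=(2\varepsilon b/c_2)^{1/\vartheta}$. So $H$ decreases at a uniform rate outside finitely many intervals of length $2d_\varepsilon$, which are disjoint for small $\varepsilon$. It must eventually stay in one of them.

Suppose that after this time $x$ is at distance at least $2\delta_2$ from all equilibria. Its speed is bounded, so it stays at distance at least $\delta_2$ for a fixed time. During that time $\|\nabla H\|$ is bounded below, and $H$ drops by a positive amount independent of $\varepsilon$. This exceeds $2d_\varepsilon$ for small $\varepsilon$, a contradiction. By continuity, $x$ eventually stays in a single neighborhood.

\underline{\em 4) Finiteness for almost every $Y$:}
For $z\ne0$, the matrix $Z:=\re(zz^{\mathrm H})$ is positive semidefinite of rank $q\in\{1,2\}$. It determines $z$ up to rotation and conjugation. The point $z$ is an equilibrium exactly when $SZ=0$, where
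\begin{equation}\label{eq:sard}
S=Y+\diag\big\{(\tfrac34k_j[Z]_{jj}-\alpha_j)/\kappa_j\big\}.
\end{equation}
The pairs $(Z,S)$ of symmetric matrices with $Z\succeq0$ of rank $q$ and $SZ=0$ form a smooth semialgebraic manifold. Its dimension is
\[
Nq-\frac{q(q-1)}2+\frac{(N-q)(N-q+1)}2=\frac{N(N+1)}2 .
\]
Solving~\eqref{eq:sard} for $Y$ maps this manifold smoothly to the symmetric matrices, which have the same dimension. By Sard's theorem, almost every fiber is discrete. A discrete semialgebraic set is finite.
\end{IEEEproof}

\section{A Design Rule and Current-Source Loads}\label{sec:design}

\subsection{Choosing the Current Gains}
The identity in the proof of Lemma~\ref{lem:ground} shows that, for real $w$ and $z=r_\eq w$,
\[
\mu_0\Big(\mathcal E(w,w)-\tfrac25\E[w^2]\Big)=z^{\mathrm T}\Big(Y-\diag\Big\{\frac{\alpha_j}{\kappa_j}\Big(1-\frac35\,\frac{r_{j,\eq}^2}{(r_j^{\mathrm{oc}})^2}\Big)\Big\}\Big)z .
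\]
Here $r_j^{\mathrm{oc}}=\sqrt{4\alpha_j/(3k_j)}$ is the open-circuit amplitude. Thus $\Lambda\ge2/5$ if and only if the matrix on the right has exactly one negative eigenvalue. Suppose the design ensures $r_{j,\eq}\ge\varrho\,r_j^{\mathrm{oc}}$ for all $j$, with $0\le\varrho\le1$. With $K=\diag\{\kappa_j\}$, Weyl's inequality then gives the sufficient condition
\[
\lambda_2\big(K^{1/2}YK^{1/2}\big)\ge\big(1-\tfrac35\varrho^2\big)\max_j\alpha_j .
\]
For a voltage drop of at most $5\%$, the factor on the right is less than $0.46$.

\subsection{Current-Source Loads}
The model in~\cite{Sinha} also allows sinusoidal current sources, so that $i=Yv+\re(\iota e^{\im\omega t})$ with $\iota\in\mathbb C^N$. Averaging then gives~\eqref{eq:avg} with the potential $H_\iota:=H+\re(\iota^{\mathrm H}z)$. The correspondence persists without (A1) or (A2), although we no longer claim a unique attractor.

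\begin{cor}[\bf Correspondence with current sources]
For every $\iota$, each averaged solution converges to an equilibrium. For almost every $\iota$, the initial states that converge to a local minimum of $H_\iota$ form an open set of full measure. On its compact subsets, \eqref{eq:track} holds for small $\varepsilon$ with $\omega_\varepsilon=\omega$.
\end{cor}

\begin{IEEEproof}
Convergence follows as before, since $H_\iota$ is a coercive polynomial. By Sard's theorem, $-K\iota$ is a regular value of $\nabla H$ for almost every $\iota$. There are then finitely many equilibria, each a strict saddle or a nondegenerate minimum. Step 5 in the proof of Theorem~\ref{thm:global} shows that the basins of the minima together have full measure. Near a minimum $z_0$, put $\xi=x-z_0$ and $\phi=\tau$. Then~\eqref{eq:pert} has the form~\eqref{eq:local} with $F=F_1=0$. Step 3 in the proof of Theorem~\ref{thm:main} shows that the basin is open and that $x-z=\bigO(\varepsilon)$ for all time.
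\end{IEEEproof}

\section{Concluding Remarks}\label{sec:concl}
For resistive networks of Van der Pol inverters that satisfy the start-up condition, we showed that: i)~for small $\varepsilon$, the nonlinear droop laws describe the oscillators for all time, in a corrected frame and on compact subsets of the synchronous basin; and ii)~this basin has full measure in radial networks and whenever $\Lambda\ge2/5$, with an optimal constant. Our bounds on $\varepsilon$ are not explicit. When the saddles do not form finitely many circles, we have shown only that the exceptional set at fixed $\varepsilon$ is exponentially small in bounded regions. Whether it is always null remains open, as do the corresponding thresholds for large $\varepsilon$ and for inductive lines.

\appendices
\section{Boundedness and Averaging}\label{app:avg}
Write $\zeta_j=v_j+\im y_j$, and put $J:=\sum_j(\frac12|\zeta_j|^2+\varepsilon v_j\tanh y_j)$. Along~\eqref{eq:voc},
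\[
\dot J=\varepsilon\sum_j\Big(v_jf_j(v)-y_j\tanh y_j+\frac{v_j^2}{\cosh^2y_j}+\varepsilon f_j(v)\tanh y_j\Big).
\]
Because of the terms $-k_jv_j^4$ and $-y_j\tanh y_j$, the sum tends to $-\infty$ as $\|\zeta\|\to\infty$, uniformly for $\varepsilon\le1$. Also, $J$ differs from $\frac12\sum_j|\zeta_j|^2$ by at most $\sum_j|v_j|$. Solutions from a bounded set therefore stay in a ball independent of $\varepsilon$, and every solution eventually stays in one fixed ball.

The variable $\widetilde\zeta=e^{-\im\tau}\zeta$ has $\tau$-derivative $\varepsilon X(\tau,\widetilde\zeta)$, where $X(\tau,x):=e^{-\im\tau}f(\re(e^{\im\tau}x))$. The $\tau$-averages of $e^{-\im\tau}\re(e^{\im\tau}x)$ and $e^{-\im\tau}(\re(e^{\im\tau}x))^3$ are $\frac12x$ and $\frac38|x|^2x$. Hence $X$ has average $-\frac12\nabla H$. Let $W(\tau,x)$ be the $\tau$-antiderivative of $X+\frac12\nabla H$ with zero mean. On any fixed ball and for small $\varepsilon$, the substitution $\widetilde\zeta=x+\varepsilon W(\tau,x)$ is a diffeomorphism that is $\bigO(\varepsilon)$-close to the identity in $C^1$. It gives
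\[
\dot x=\varepsilon(I+\varepsilon D_xW)^{-1}\big[X(\tau,x+\varepsilon W)-X(\tau,x)-\tfrac12\nabla H(x)\big].
\]
This is~\eqref{eq:pert}, with $R$ smooth in all arguments up to $\varepsilon=0$ and periodic in $\tau$. Everything so far also holds with current sources.

Without current sources, $X(\tau+\varphi,x)=e^{-\im\varphi}X(\tau,e^{\im\varphi}x)$. The function $W$ inherits this identity, by uniqueness of the zero-mean antiderivative, and so does $R$. Consequently, $u=e^{\im\tau}x$ satisfies $\zeta=u+\varepsilon W(0,u)$ and
\[
u'=\frac{2\im}{\varepsilon}u-\nabla H(u)+\varepsilon R(0,u,\varepsilon).
\]

\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}
Let $E_+$ be the eigenspace of $\lambda$, and let $\lambda_0\in[0,\lambda)$ be an upper bound for the other eigenvalues. Put $\delta_0=(\lambda-\lambda_0)/2$. Split the difference $\Delta$ of two solutions in $U$ into components $\Delta_+\in E_+$ and $\Delta_-\perp E_+$. Then $D:=\|\Delta_+\|^2-\|\Delta_-\|^2$ satisfies
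\[
D'\ge2(\lambda-\delta_0)\|\Delta_+\|^2-2(\lambda_0+\delta_0)\|\Delta_-\|^2=(\lambda+\lambda_0)D .
\]
If $\Delta(s_0)\in E_+$ and both solutions remain in $U$ for a time $T$, it follows that $\|\Delta(s_0)\|\le e^{-\lambda T/2}\operatorname{diam}U$. The set in question thus meets each translate of $E_+$ in a set of at most this diameter. Fubini's theorem gives the bound.

\end{document}
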